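\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\JL}{\langle\Lambda\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Control of subcritical fractional Schr\"odinger equations]{The defocusing fractional Schr\"odinger equation on compact manifolds: stabilization and control for energy-subcritical polynomial nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stabilization, exact controllability, fractional Schr\"odinger equation, weak solutions, unique continuation}

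\begin{abstract}
We consider the fractional Schr\"odinger equation of order $\sigma>1$ on a closed manifold of any dimension $d$, with any defocusing, energy-subcritical polynomial nonlinearity. Under the geometric control condition, and with no unique continuation hypothesis, we prove exponential stabilization and large-time exact controllability for data of any size in the energy space. In this generality, decay is proved for Galerkin limits and for weak solutions obeying the strong energy inequality, and the target is reached by some weak solution. Smooth states are joined by trajectories of any prescribed Sobolev regularity. Solutions are unique in a range that contains $d\le\sigma$ and the cubic equation with $d=\sigma+1$. In particular, the cubic Schr\"odinger equation is stabilized on every closed three-manifold. Geometric control can be relaxed to a resolvent estimate with a polynomial loss. For instance, every nonempty open subset of $\mathbb T^d$ works when $\sigma>2$ and $d\le\sigma$.
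\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
Let $(M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. For $\sigma>1$ put
\[
s=\tfrac\sigma2,\qquad \La=\sqrt{-\Delta_g},\qquad \JL=(1-\Delta_g)^{1/2},\qquad L=i\partial_t+\La^\sigma .
\]
We study the equation
\begin{equation}\label{eq}
Lu+f(u)=h,\qquad f(u)=P'(|u|^2)u,
\end{equation}
where $P$ is a real polynomial such that
\begin{equation}\label{P}
P(0)=0,\qquad \inf_{[0,\infty)}P'>0 .
\end{equation}
The orders $\sigma=2$ and $\sigma=4$ give the nonlinear Schr\"odinger equation (NLS) and its fourth-order version (4NLS). The energy is
\[
E(u)=\int_M|\La^su|^2+\int_MP(|u|^2).
\]
Set
\[
m=\max\{2,\deg P\},\qquad \mu=(m-1)\max\{d-\sigma,0\}.
\]
The embedding $H^s\subset L^{2m}$ is compact exactly when $\mu<\sigma$. This is the \emph{energy-subcritical} range.

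\subsection{Setting of the problem}
Let $\omega\subset M$ be open. We address two questions.

\smallskip
\noindent\textbf{Exact control problem:} Can any two states in $H^s$ be joined by a solution of \eqref{eq} whose source $h$ acts only in $\omega$?

\smallskip
\noindent\textbf{Stabilization problem:} Let $a\in C^\infty(M;\R)$ vanish outside $\omega$, and let $B_0=a\JL^{-\sigma}a$. For $B=B_0$, do the solutions of
\begin{equation}\label{damp}
Lu+f(u)+B\partial_tu=0,\qquad u(0)=u_0,
\end{equation}
decay exponentially?

\smallskip
A \emph{finite energy solution} on an interval $J$ is a weakly continuous map $u:J\to H^s$ that solves the equation in the sense of distributions. On a general manifold, the Strichartz estimates of \cite{BGT,Di} give well-posedness in only a small part of the subcritical range. We therefore use the following class. Let $\Pi_n=\mathbf 1_{[0,n]}(\La)$ and $\Pi_\infty=I$.

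\begin{defin}\label{adm}
A finite energy solution of \eqref{damp} on $\R_+$ is \emph{admissible} if it has at least one of the following properties.
\begin{itemize}
\item[(a)] For $t'=0$ and for almost every $t'>0$,
\begin{equation}\label{EI}
E(u(t))+2\int_{t'}^t\|a\partial_tu\|_{H^{-s}}^2\le E(u(t'))\qquad\text{for all }t\ge t'.
\end{equation}
\item[(b)] Along a sequence $n\to\infty$ one has $u^n(t)\rightharpoonup u(t)$ in $H^s$ for all $t$, where $u^n=\Pi_nu^n$, $u^n(0)=\Pi_nu_0$ and
\begin{equation}\label{gal}
Lu^n+\Pi_n\big(f(u^n)+B\partial_tu^n\big)=0 .
\end{equation}
\end{itemize}
\end{defin}

\subsection{State of the art}
Large-data results have usually rested on two hypotheses.
\begin{itemize}
\item[$(\mathcal A)$] The geometric control condition: all geodesics of some fixed length meet $\omega$.
\item[$(\mathcal B)$] Unique continuation from $(0,T)\times\omega$ for $Lz+b_1z+b_2\bar z=0$, with time-dependent potentials $b_1,b_2$.
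\end{itemize}

\subsubsection{Previous results for NLS}
Lebeau \cite{Le} proved linear controllability under $(\mathcal A)$. Under $(\mathcal A)$ and $(\mathcal B)$, Dehman, G\'erard and Lebeau \cite{DGL} stabilized and controlled NLS on surfaces. Laurent \cite{La} did the same for the cubic equation on three-manifolds with suitable bilinear Strichartz estimates, such as $\mathbb T^3$, $S^3$ and $S^2\times S^1$. Loyola \cite{Lo} removed $(\mathcal B)$ on surfaces and on these examples by propagating analyticity in time; see also \cite{LL}. Small-time global control of NLS on the torus is the subject of the recent preprint \cite{ST}.

\subsubsection{Previous results for 4NLS}
Song, Zheng and Zhou \cite{SZZ} stabilized a fourth-order model with mixed dispersion for $d\le4$, and on $S^5$ in the cubic case, assuming $(\mathcal A)$ and $(\mathcal B)$. They keep $(\mathcal B)$ because the uniqueness theorem used in \cite{Lo} does not apply to the double characteristics of $\Delta_g^2$.

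\subsubsection{Previous results for the fractional equation}
Maci\`a \cite{Ma} proved linear observability under $(\mathcal A)$ for $\sigma>1$. The closest nonlinear result, and our starting point, is due to Capistrano-Filho and Pampu \cite{CP}. They obtain stabilization and large-time controllability for $\sigma\ge2$ and $d\le\sigma$, under $(\mathcal A)$ and $(\mathcal B)$. They ask whether higher dimensions can be reached (their Problem $\mathcal A$) and whether $(\mathcal B)$ can be dropped (their Problem $\mathcal C$). The feedback $B_0$ is theirs, with the sign that makes \eqref{damp} dissipative.

\subsection{Main results}
We replace $(\mathcal A)$ by a scale of conditions indexed by $\kappa\ge0$.

\smallskip
\noindent$(\mathcal A_\kappa)$\quad There are a compact set $\omega_0\subset\omega$ and $C>0$ such that, for all large $\lambda$ and all $v\in H^2$,
\[
\|v\|_{L^2(M)}\le C\lambda^{\kappa-1}\|(\Delta_g+\lambda^2)v\|_{L^2(M)}+C\|v\|_{L^2(\omega_0)}.
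\]
Apart from \eqref{P}, our only standing hypothesis is
\begin{equation}\label{H}\tag{H}
\omega\text{ satisfies }(\mathcal A_\kappa)\text{ for some }\kappa\ge0\text{ with }\kappa+\max\{1,\mu\}<\sigma .
\end{equation}

\begin{rem}
Hypothesis \eqref{H} holds in each of the following cases.
\begin{itemize}
\item[(i)] $\omega$ satisfies $(\mathcal A)$ and $\mu<\sigma$. By compactness, $(\mathcal A)$ holds for some $\omega'\Subset\omega$, and this classically gives $(\mathcal A_0)$; see \cite{BZ,Mi}.
\item[(ii)] $M$ is a surface with Anosov geodesic flow, $\omega\neq\emptyset$ and $\mu<\sigma$. By \cite[Theorem 2]{DJN}, the estimate holds with $\log\lambda$ in place of $\lambda^\kappa$.
\item[(iii)] $M=\R^d/\mathbb Z^d$, $\omega\ne\emptyset$, $\sigma>2$ and $\mu<\sigma-1$. The group $e^{it\Delta}$ is observable from every nonempty open set (see \cite{AM}), which gives $(\mathcal A_1)$ by \cite{Mi}.
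\end{itemize}
\end{rem}

Uniqueness of solutions will be proved when
\begin{equation}\label{U}\tag{U}
\mu<1,\qquad\text{or}\qquad m=2\text{ and }d=\sigma+1 .
\end{equation}

\begin{teo}[Stabilization]\label{T1}
Assume \eqref{P} and \eqref{H}. Let $a\in C^\infty(M;\R)$ have no zero on $\omega_0$, and let $B=B_0$. For every $u_0\in H^s$, problem \eqref{damp} has an admissible solution. There is $\gamma>0$ such that, for every $R_0>0$, all admissible solutions with $\|u_0\|_{H^s}\le R_0$ satisfy
\begin{equation}\label{decay}
\|u(t)\|_{H^s}\le C(R_0)e^{-\gamma t}\|u_0\|_{H^s},\qquad t\ge0 .
\end{equation}
Under \eqref{U}, the finite energy solution is unique and lies in $C(\R_+;H^s)$.
\end{teo}

\begin{teo}[Local controllability]\label{T2}
Assume \eqref{P} and \eqref{H}, and let $T>0$. If $\|u_0\|_{H^s}$ is small enough, there are $h\in L^\infty(0,T;H^s)$ supported in $[0,T]\times\omega$ and a finite energy solution of \eqref{eq} with $u(0)=u_0$ and $u(T)=0$. Under \eqref{U}, $h$ can be taken in $C([0,T];H^s)$ with $h(0)=h(T)=0$.
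\end{teo}

\begin{teo}[Global controllability]\label{T3}
Assume \eqref{P} and \eqref{H}. Let $u_0,u_1$ have $H^s$ norm at most $R_0$.
\begin{itemize}
\item[(i)] For $T\ge T(R_0)$ there are $h\in L^\infty(0,T;H^s)$ supported in $[0,T]\times\omega$ and a finite energy solution of \eqref{eq} with $u(0)=u_0$ and $u(T)=u_1$.
\item[(ii)] Under \eqref{U}, one can take $h,u\in C([0,T];H^s)$ in \textup{(i)}, and $u$ is the only finite energy solution with data $u_0,h$.
\item[(iii)] If $u_0,u_1\in C^\infty(M)$, $k>d/2$ and $T\ge T(R_0,k)$, one can take $h,u\in C([0,T];H^k)$ in \textup{(i)}, whether or not \eqref{U} holds.
\end{itemize}
\end{teo}

The range of \cite{CP} has $\mu=0$, so \eqref{U} holds there and their theorems are recovered without $(\mathcal B)$. Under $(\mathcal A)$ alone, our results cover cubic NLS on every three-manifold and cubic 4NLS on every five-manifold, both with uniqueness. For weak solutions they cover cubic 4NLS up to $d=7$. Thus Problem $\mathcal C$ of \cite{CP} has a positive answer, and so does the control part of Problem $\mathcal A$ throughout the subcritical range.

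\subsection{Heuristic and structure of the paper}
A wave of frequency $N$ is observed from $\omega$ within a time of order $N^{\kappa+1-\sigma}$. Our main estimate, Proposition \ref{key}, says that on this time scale the dyadic pieces of \emph{every} finite energy solution are almost free waves. No Cauchy theory is needed for this. The use of frequency-dependent time intervals follows \cite{BGT} and, for a priori bounds, \cite{KT}.

We do not prove $(\mathcal B)$. We prove unique continuation for bounded solutions of the nonlinear equation defined for all times, as Joly and Laurent \cite{JL} did for waves. If $\sigma$ is not an even integer, we use the nonlocality of $\La^\sigma$ through the heat semigroup argument of \cite{FGKU}. If $\sigma$ is even, we pass through analyticity in time, an idea taken from \cite{JL,LL,Lo}. We then apply an elliptic Carleman estimate to the Taylor coefficients in time, so that multiple characteristics cause no difficulty.

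As in \cite{DGL,CP}, global control combines stabilization with local control. The usual contraction in $H^s$ is not available here. Instead, we first regularize the state with a sequence of feedbacks of increasing gain, in the spirit of finite-time stabilization \cite{CN}. Theorem \ref{T3}(iii) uses a stronger damping, whose smoothing effect for the linear Schr\"odinger equation was found by Aloui \cite{Al}.

Section \ref{s2} contains the short-time estimates and the Cauchy theory. Section \ref{s3} treats propagation and unique continuation. Sections \ref{s4} and \ref{s5} prove the theorems, and Section \ref{s6} lists open problems.

\section{Preliminaries}\label{s2}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and pairing of $L^2(M)$, and $\|v\|_{H^\rho}=\|\JL^\rho v\|$. The letter $\eps$ denotes an arbitrarily small positive number, on which constants may depend. The symbol $\Pi$ stands for any $\Pi_n$ with $n\le\infty$, and constants never depend on $n$. Put
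\[
p=2m-1,\qquad q=2m,\qquad\delta=\sigma-\mu,\qquad \zeta=\frac d2-\frac{d+\sigma}q .
\]
By \eqref{H}, we can fix $\alpha,\beta$ with
\begin{equation}\label{ab}
\max\{0,\mu-1\}<\beta<\alpha<\sigma-1-\kappa .
\end{equation}
Besides $B_0$ we use $B_\beta=a\JL^{\beta-\sigma}a$, and $B$ denotes either operator. In both cases $(Bz,z)\ge\|az\|_{H^{-s}}^2$, with equality for $B_0$.

\subsection{Pseudo-differential operators}
Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. For dyadic $N\ge1$ set $v_{\le N}=\chi(\La/N)v$ and $v_{>N}=v-v_{\le N}$. Let $v_N=Q_Nv=v_{\le N}-v_{\le N/2}$ for $N\ge2$, and $Q_1=\chi(\La)$. For each $\rho\in\R$, the family $N^\rho Q_N$ is bounded among pseudo-differential operators of order $\rho$ (see \cite[Chapter 4]{So}). We have the commutator and Bernstein estimates
\begin{equation}\label{com}
\|[a,Q_N]v\|\lesssim N^{-\rho-1}\|v\|_{H^\rho},\qquad \|v_N\|_{L^\ell}\lesssim N^{\frac d2-\frac d\ell}\|v_N\|\quad(2\le \ell\le\infty).
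\end{equation}
The condition $\mu<\sigma$ is equivalent to $d/2-s<d/q$. Hence $\|v_{>N}\|_{L^q}\lesssim N^{-c}\|v\|_{H^s}$ for some $c>0$, and $f$ sends weakly convergent sequences of $H^s$ to strongly convergent sequences of $H^{-s}$. On bounded subsets of $H^s$ we have $E(u)\simeq\|u\|_{H^s}^2$ and $\|f(u)\|_{H^{-s}}\lesssim\|u\|_{H^s}$.

Let $\lambda\ge1$ and $\widetilde B=\lambda\Pi B\Pi$. This operator is self-adjoint, so $(i+\widetilde B)^{-1}$ has norm at most $1$ on $L^2$. Moreover,
\[
(i+\widetilde B)^{-1}=-i+i(i+\widetilde B)^{-1}\widetilde B .
\]
Since $B$ has negative order, iteration of this identity and duality give the first bound below, for every $\rho\in\R$. A single application gives the second.
\begin{equation}\label{res}
\|(i+\Pi B\Pi)^{-1}\|_{H^\rho\to H^\rho}\le C_\rho,\qquad \|(i+\lambda\Pi B_0\Pi)^{-1}\|_{H^{-s}\to H^{-s}}\le C\lambda .
\end{equation}

\subsection{Strichartz estimates for finite energy solutions}
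We use the dispersive estimate of \cite{BGT} ($\sigma=2$) and \cite{Di} (general $\sigma$). For $\varphi\in C_c^\infty(0,\infty)$ there is $c>0$ such that
\begin{equation}\label{disp}
\|e^{it\La^\sigma}\varphi(\La/N)\|_{L^1\to L^\infty}\lesssim N^d(1+N^\sigma|t|)^{-d/2},\qquad |t|\le cN^{1-\sigma}.
\end{equation}

\begin{lemma}\label{str}
Let $d\ge2$, $|I|\le N^{1-\sigma}$ and $t'\in I$. Suppose that $v$ has the spectral localization of $Q_N$ and that $Lv=F_1+\Pi Q_NF_2$ on $I$. Then, with all norms taken on $I\times M$,
\begin{multline*}
\|v\|_{L^\infty L^2}+N^{-\zeta}\|v\|_{L^qL^q}+N^{-\frac d2+\frac\sigma{p-1}-\eps}\|v\|_{L^{p-1}L^\infty}\\
\lesssim\|v(t')\|+\|F_1\|_{L^1L^2}+N^\zeta\|F_2\|_{L^{q'}L^{q'}} .
\end{multline*}
If $d\ge3$, one can take $\eps=0$.
\end{lemma}

\begin{proof}
We have $(d+2)/q\le d/2$. Also $d(p-1)\ge4$, with strict inequality if $d\ge3$. After a bounded subdivision of $I$, the homogeneous bounds follow from \eqref{disp} by the $TT^*$ argument. One uses the weak Young inequality for $L^qL^q$ and Young's inequality for $L^{p-1}L^\infty$. The latter loses a logarithm when $d(p-1)=4$. The term $F_1$ is handled by Minkowski's inequality. The term $F_2$ is handled by duality and the Christ--Kiselev lemma \cite{CK}, which applies because $q'<2\le p-1$. The projector $\Pi$ commutes with the flow and is only used on $L^2$.
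\end{proof}

We shall also need perturbations of a regular function $U$. Assume that either $r\ge s$ and $U=0$, or $r=s$ and $U\in L^\infty(J;H^k)$ with $k>d/2+\sigma$. Consider a weakly continuous $w:J\to H^r$ solving
\begin{equation}\label{weq}
Lw+\Pi G(w)=h,\qquad G(w)=f(U+w)-f(U),
\end{equation}
and suppose that
\[
Z:=\|w\|_{L^\infty(J;H^r)}+\|h\|_{L^\infty(J;H^{r-\beta})}\le R,\qquad \|U\|_{L^\infty(J;H^k)}\le R .
\]

\begin{proposition}\label{key}
There is $\nu\in(0,1]$, independent of $r$ and $R$, such that for all $t,t'\in J$ and all intervals $I\subset J$,
\begin{align}
\|G(w(t))\|_{H^{r-\sigma+\nu}}&\lesssim\|w(t)\|_{H^r},\label{k1}\\
\|w_N(t)-e^{i(t-t')\La^\sigma}w_N(t')\|&\lesssim ZN^{-r-\nu}&&\text{if }|t-t'|\le N^{-\alpha},\label{k2}\\
\int_I|(Q_NG(w),w_N)|&\lesssim Z^2N^{-2r-\nu}&&\text{if }|I|\le N^{-\beta}.\label{k3}
\end{align}
If $r\le d/2$, $|I|\le N^{1-\sigma}$ and $t'\in I$, then also
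\begin{equation}\label{k4}
\|w_N\|_{L^{p-1}(I;L^\infty)}\lesssim N^{\frac d2-\frac\sigma{p-1}+\eps}\big(\|w_N(t')\|+ZN^{-r-\nu}\big),
\end{equation}
with $\eps=0$ if $d\ge3$. The constants depend on $r$ and $R$, but not on $J$. Estimate \eqref{k1} does not use the equation.
\end{proposition}

\begin{proof}
If $r>d/2$, then $\|G(w)\|_{H^r}\lesssim\|w\|_{H^r}$, and any $\nu\le\min\{1,\beta,\alpha-\beta\}$ works. So let $b=d/2-r\ge0$. Then $d\ge2$, $b<d/q$ and $(p-1)b\le\mu$.

\smallskip
\noindent\textbf{Step 1. Splitting of the nonlinearity.}
Put $V_N=1+\|w_{\le N}\|_{L^\infty}^{p-1}$. The tame product estimate gives $\|G(w_{\le N})\|_{H^r}\lesssim V_N\|w\|_{H^r}$. Pointwise,
\[
|G(w)-G(w_{\le N})|\lesssim V_N|w_{>N}|+|w_{>N}|^p .
\]
Hence $Q_NG(w)=Q_N(F_1+F_2)$, where at each time
\begin{equation}\label{split}
\|F_1\|\lesssim N^{-r}V_N\|w\|_{H^r},\qquad\|F_2\|_{L^{q'}}\lesssim\|w_{>N}\|_{L^q}^p .
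\end{equation}
Bernstein's inequality gives $V_N\lesssim N^{\mu+\eps}$ and $\|w_{>N}\|_{L^q}\lesssim N^{b-d/q}\|w\|_{H^r}$. Its dual form gives $\|Q_NF_2\|\lesssim N^{d/2-d/q}\|F_2\|_{L^{q'}}$. Therefore $N^r\|Q_NG(w)\|\lesssim N^{\mu+\eps}\|w\|_{H^r}$, which proves \eqref{k1} for $\nu<\delta$.

\smallskip
\noindent\textbf{Step 2. Induction on the time scale.}
For $\theta\in[0,1]$, let $(S_\theta)$ be the following statement: for all dyadic $K$, all $I\subset J$ with $|I|\le K^{\theta-\sigma}$, and all $\eps>0$,
\[
\|w_K\|_{L^q(I\times M)}\lesssim ZK^{\zeta-r},\qquad\int_I\|w_K\|_{L^\infty}^{p-1}\lesssim K^{-\delta+\eps}.
\]
Bernstein's inequality gives $(S_0)$. Assume $(S_\theta)$.

Let $|I|\le\ell\le1$. If $\ell\le K^{-\sigma}$, Bernstein's inequality gives
\[
\int_I\|w_K\|_{L^\infty}^{p-1}\lesssim\ell K^\mu\le\ell^{\delta/\sigma}.
\]
If $\ell>K^{-\sigma}$, we subdivide $I$ and use $(S_\theta)$. The same integral is then at most a constant times
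\[
K^{-\delta+\eps}(1+\ell K^{\sigma-\theta})\le K^\eps(\ell^{\delta/\sigma}+\ell K^{\mu-\theta}).
\]
Summing over $K\le N$ and using $\ell\le\ell^{\delta/\sigma}$, we get
\begin{equation}\label{F1}
N^r\|F_1\|_{L^1(I;L^2)}\lesssim ZN^\eps\big(\ell^{\delta/\sigma}+\ell N^{\mu-\theta}\big).
\end{equation}

Next let $\theta\le\theta'\le1$ and $|I|\le N^{\theta'-\sigma}$. For $K>N$, subdivision of $I$ gives
\[
\|w_K\|_{L^q(I\times M)}\lesssim ZK^{\zeta-r}\big(N^{\theta'-\sigma}K^{\sigma-\theta}\big)^{1/q}.
\]
The total exponent of $K$ is $b-(d+\theta)/q<0$. We can therefore sum over $K>N$, and obtain $\|w_{>N}\|_{L^q(I\times M)}\lesssim ZN^{\zeta-r+(\theta'-\theta)/q}$. Since
\[
r+\zeta+p(\zeta-r)=(p-1)b-\sigma\le-\delta,
\]
it follows from \eqref{split} that
\begin{equation}\label{F2}
N^{r+\zeta}\|F_2\|_{L^{q'}(I\times M)}\lesssim ZN^{\theta'-\theta-\delta}.
\end{equation}

Choose $\theta'=\min\{1,\theta+\delta/2\}$ and $\ell=N^{\theta'-\sigma}$. The right sides of \eqref{F1} and \eqref{F2} are then $O(Z)$. So is $N^r\|Q_Nh\|_{L^1(I;L^2)}$, because $\beta<\sigma-1$. Lemma \ref{str} gives $(S_{\theta'})$. After finitely many steps we reach $(S_1)$.

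\smallskip
\noindent\textbf{Step 3. Conclusion.}
Split an interval $I$ with $|I|\le N^{-\beta}$ into $O(N^{\sigma-1-\beta})$ intervals $I_j$ of length at most $N^{1-\sigma}$. Use \eqref{F1} on $I$ and \eqref{F2} on each $I_j$, with $\theta=\theta'=1$. This gives
\[
N^r\sum_j\Big(\|F_1\|_{L^1(I_j;L^2)}+N^\zeta\|F_2\|_{L^{q'}(I_j\times M)}\Big)\lesssim ZN^\eps\big(N^{-\beta\delta/\sigma}+N^{\mu-1-\beta}\big).
\]
By \eqref{ab}, the right side is $O(ZN^{-\nu})$ for small $\nu$. H\"older's inequality and $(S_1)$ now give \eqref{k3}. If $|I|\le N^{-\alpha}$, we also have $N^r\|Q_Nh\|_{L^1(I;L^2)}\lesssim ZN^{\beta-\alpha}$. Estimating the Duhamel integral over each $I_j$ by Lemma \ref{str} and summing gives \eqref{k2}. The same lemma gives \eqref{k4}.
\end{proof}

\subsection{Cauchy problem for the forced and damped systems}

\begin{proposition}\label{cauchy}
For $u_0\in H^s$, problem \eqref{damp} has a solution of type \textup{(b)} in Definition \ref{adm}. If \eqref{U} holds, then:
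\begin{itemize}
\item[(i)] Equation \eqref{eq} with $h\in L^\infty(0,T;H^s)$, and equation \eqref{damp} with $B=B_0$, each have exactly one finite energy solution with datum $u_0$. It is continuous in $H^s$.
\item[(ii)] If $h_j$ is bounded in $L^\infty(0,T;H^s)$ and $h_j\to h$ in $L^1(0,T;H^s)$, the corresponding solutions of \eqref{eq} satisfy $u_j(T)\to u(T)$ in $H^s$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{res}, equation \eqref{gal} is an ordinary differential equation. Along it, $\frac d{dt}E(u^n)=-2(B\partial_tu^n,\partial_tu^n)$. So $u^n$ is global and bounded in $H^s$, and $\partial_tu^n$ is bounded in $H^{-s}$. Ascoli's theorem gives a limit, which solves \eqref{damp}.

For the Galerkin approximations of \eqref{eq} we have
\[
\tfrac d{dt}E(u^n)=2\re(h,\partial_tu^n)\lesssim\|h\|_{H^s}(1+E(u^n)),
\]
because $\|f(u)\|_{L^{q'}}\lesssim1+E(u)$. We obtain a solution, bounded in terms of $\|u_0\|_{H^s}$ and $\|h\|_{L^1H^s}$, such that
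\begin{equation}\label{EF}
E(u(t))\le E(u_0)+2\re\int_0^t(h,\partial_tu).
\end{equation}

Now assume \eqref{U}. For uniqueness we use a Yudovich-type argument, as \cite{BGT} do for cubic NLS in dimension three. Let $u$ be any finite energy solution on $[0,T]$ of one of the equations in (i). In the damped case, $h=-B_0\partial_tu$ lies in $L^\infty H^s$ by \eqref{res}. So Proposition \ref{key} applies with $r=s$. We claim that
\begin{equation}\label{log}
\int_0^T\|u_{\le N}\|_{L^\infty}^{p-1}=o(\log N).
\end{equation}
This is clear if $d<\sigma$. If $d\ge\sigma$ and $\mu<1$, summing \eqref{k4} over $O(N^{\sigma-1})$ intervals gives $\int_0^T\|u_N\|_{L^\infty}^{p-1}\lesssim N^{\mu-1+\eps}$, which suffices. If $m=2$ and $d=\sigma+1$, then $d\ge3$. Square \eqref{k4}, average over $t'\in I$, and sum over intervals of length comparable to $N^{1-\sigma}$. This gives
\[
\|u_N\|_{L^2L^\infty}^2\lesssim N^\sigma\|u_N\|_{L^2L^2}^2+N^{-2\nu}.
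\]
The right side is summable in $N$, and \eqref{log} follows from the Cauchy--Schwarz inequality applied to the tail of the series.

Let $y=u-\tilde u$ be the difference of two solutions with the same data, and put $W_N=1+\|u_{\le N}\|_{L^\infty}^{p-1}+\|\tilde u_{\le N}\|_{L^\infty}^{p-1}$. Then $f(u)-f(\tilde u)=g_1+g_2$, with $\|g_1\|\lesssim W_N\|y\|$ and $\|g_2\|_{L^{q'}}\lesssim N^{-c}$. In the damped case, \eqref{res} also gives
\[
\|B_0\partial_ty\|\lesssim\|\partial_ty\|_{H^{-\sigma}}\lesssim W_N\|y\|+N^{-c}.
\]
In both cases $\frac d{dt}\|y\|^2\lesssim W_N\|y\|^2+N^{-c}$. Gronwall's lemma and \eqref{log} give $\|y\|^2\lesssim N^{-c+o(1)}$, so $y=0$.

By uniqueness, \eqref{EF} also applies to the reversed solution $\bar u(t-\cdot)$, so it is an equality. Thus $E(u(t))$ is continuous. Weak convergence together with convergence of $E$ implies strong convergence in $H^s$, which proves (i). In (ii), compactness and uniqueness give $u_j(t)\rightharpoonup u(t)$, and $\partial_tu_j\to\partial_tu$ weakly-$*$ in $L^\infty H^{-s}$. Equality in \eqref{EF} then gives $E(u_j(T))\to E(u(T))$.
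\end{proof}

\begin{rem}\label{moll}
Assume \eqref{U}. By cutting off and mollifying in time, a control in $L^\infty(0,T;H^s)$ can be replaced by one in $C_c((0,T);H^s)$, with no larger norm or spatial support. By (ii), the resulting change in $u(T)$ can be made arbitrarily small.
\end{rem}

\section{Propagation of singularities and unique continuation property}\label{s3}

\subsection{Propagation of compactness}
The first lemma is the argument of Burq and Zworski \cite{BZ}, written for $\La^\sigma$.

\begin{lemma}\label{lin}
There is $N_0$ such that, if $N\ge N_0$ and $v=\mathbf 1_{[N/2,2N]}(\La)v$, then
\[
\|v\|^2\lesssim N^\alpha\int_0^{N^{-\alpha}}\|ae^{it\La^\sigma}v\|^2dt .
\]
\end{lemma}

\begin{proof}
For all such $v$ and all $\tau\in\R$,
\[
\|v\|\lesssim N^{\kappa+1-\sigma}\|(\La^\sigma-\tau)v\|+\|av\|.
\]
If $\tau=\lambda^\sigma$ with $\lambda\in[N/4,4N]$, this follows from $(\mathcal A_\kappa)$, because $|\xi^2-\lambda^2|\lesssim N^{2-\sigma}|\xi^\sigma-\lambda^\sigma|$ for $\xi\in[N/2,2N]$. For the other values of $\tau$ we have $|\xi^\sigma-\tau|\gtrsim N^\sigma$.

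Apply this bound to the Fourier transform in time of $\psi(N^\alpha t)e^{it\La^\sigma}v$, where $0\ne\psi\in C_c^\infty(0,1)$. Plancherel's theorem gives the claim with an extra term $CN^{2(\kappa+1-\sigma+\alpha)}\|v\|^2$ on the right. By \eqref{ab}, this term is absorbed for large $N$.
\end{proof}

\begin{proposition}\label{obs}
In the setting of Proposition \ref{key}, let $N\ge N_0$ and $[t,t+N^{-\alpha}]\subset J$. Then
\begin{equation}\label{o1}
N^{2r}\|w_N(t)\|^2\lesssim N^{\alpha+2r-2\sigma}\int_t^{t+N^{-\alpha}}\|Q_N(a\partial_tw)\|^2+Z^2N^{-2\nu}.
\end{equation}
If $r=s$, $J=[0,T]$, $K\ge N_0$ and $K^{-\alpha}\le T/2$, then
\begin{equation}\label{o2}
\int_0^{T/2}\|w_{>K}\|_{H^s}^2\lesssim\int_0^T\|a\partial_tw\|_{H^{-s}}^2+TZ^2K^{-2\nu},
\end{equation}
with a constant independent of $T$ and $K$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lin} to $\La^\sigma w_N(t)$, and use \eqref{k2} to replace the free wave by $\La^\sigma w_N$. By the equation,
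\[
a\La^\sigma w_N=-iQ_N(a\partial_tw)+Q_N\big(ah-a\Pi G(w)\big)+[a,Q_N]\La^\sigma w .
\]
The last two terms are $O(ZN^{\sigma-r-\nu})$ in $L^2$, by \eqref{k1}, \eqref{com} and $\beta<\sigma-1$. This proves \eqref{o1}. Integrating in $t$ and summing over $N>K$ gives \eqref{o2}.
\end{proof}

\subsection{Propagation of regularity}
The next result is used only for Theorem \ref{T3}(iii).

\begin{proposition}\label{smooth}
Let $u$ be a finite energy solution of \eqref{damp} with $B=B_\beta$ and $\sup_{t\ge0}\|u(t)\|_{H^s}\le R$. Then $\sup_{t\ge1}\|u(t)\|_{H^\rho}\le C(R,\rho)$ for every $\rho$. If $u_0$ is smooth, then $u\in L^\infty(\R_+;H^\rho)$ for every $\rho$.
\end{proposition}

\begin{proof}
Suppose that $u$ is bounded in $H^r$ on $[t_0,\infty)$, with $r\ge s$. By \eqref{k1} and \eqref{res}, $\partial_tu$ is bounded in $H^{r-\sigma}$. So $B\partial_tu$ is bounded in $H^{r-\beta}$, and Proposition \ref{key} applies. Also, $\partial_tu-i\La^\sigma u$ is bounded in $H^{r-\sigma+\nu}$.

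The operator $B\La^\sigma-\La^{\beta/2}a^2\La^{\beta/2}$ has order $\beta-1$. Commuting $Q_N$ with $a^2$ as in \eqref{com}, we find that $y=\|u_N\|^2$ satisfies
\[
y'=-2\|a\La^{\beta/2}u_N\|^2+2\re(iQ_Nf(u),u_N)+O(N^\beta\eta),\qquad\eta=N^{-2r-\nu}.
\]
Let $t\ge t_0$, $I=[t,t+N^{-\beta}]$ and $D=\int_I\|a\La^{\beta/2}u_N\|^2$. By \eqref{k3},
\[
y(t+N^{-\beta})\le y(t)-2D+C\eta,
\]
and
\[
y(t)-2D-C\eta\le y(\tau)\le y(t)+C\eta\qquad(\tau\in I).
\]
For large $N$, Lemma \ref{lin} and \eqref{k2} give
\[
N^\beta y(\tau)\lesssim N^\alpha\int_\tau^{\tau+N^{-\alpha}}\|a\La^{\beta/2}u_N\|^2+N^\beta\eta .
\]
Integration over the first half of $I$ yields $y(t)\lesssim D+\eta$. Hence $y(t+N^{-\beta})\le(1-c)y(t)+C\eta$ for some $c\in(0,1)$. By iteration,
\[
\|u_N(t)\|^2\lesssim e^{-cN^\beta(t-t_0)}\|u_N(t_0)\|^2+N^{-2r-\nu}.
\]
So $u$ is bounded in $H^{r+\nu/4}$ on $[t_1,\infty)$ for each $t_1>t_0$, and on $[t_0,\infty)$ if $u(t_0)$ is smooth. Since $\nu$ is independent of $r$, finitely many repetitions reach any $\rho$.
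\end{proof}

\subsection{Unique continuation property}

\begin{proposition}\label{ucp}
Let $P$ be any polynomial of degree at most $m$ satisfying \eqref{P}. If $v\in L^\infty(\R;H^s)$ satisfies $Lv+f(v)=0$ and $a\partial_tv=0$ on $\R\times M$, then $v=0$.
\end{proposition}

\begin{proof}
Write $|\cdot|_\rho$ for the norm of $L^\infty(\R;H^\rho)$, and let $\Omega=\{a\neq0\}$. If $r\ge s$ and $|v|_r<\infty$, then \eqref{o1} gives $|v|_{r+\nu/2}<\infty$. By induction and the equation, $|\partial_t^jv|_\rho<\infty$ for all $j$ and $\rho$.

It is enough to show that $\partial_tv(t_0)=0$ for each $t_0$. Indeed, pairing the equation with $v$ then gives $\|\La^sv\|^2+\int_M P'(|v|^2)|v|^2=0$.

\smallskip
\noindent\textit{First case: $s\notin\mathbb N$.}
On $\Omega$, the function $\La^\sigma v=-f(v)$ is independent of $t$. So $z=\partial_tv(t_0)$ and $(-\Delta_g)^sz$ both vanish on $\Omega$. We now follow \cite{FGKU}.

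Fix $x\in\Omega$ and put $\phi(\tau)=e^{\tau\Delta_g}z(x)$. By the Gaussian bound for the heat kernel, $\phi$ and its derivatives are $O(e^{-c/\tau})$ on $(0,\infty)$. Write $s=j_0+\vartheta$, with $j_0$ an integer and $0<\vartheta<1$. Apply the formula
\[
(-\Delta_g)^\vartheta y=\frac1{\Gamma(-\vartheta)}\int_0^\infty(e^{\tau\Delta_g}y-y)\,\tau^{-1-\vartheta}d\tau
\]
at the point $x$, with $y=(-\Delta_g)^{j_0+j}z$. The left side is zero. Integration by parts gives
\[
\int_0^\infty\phi(\tau)\tau^{-1-s-j}d\tau=0,\qquad j=0,1,2,\dots
\]
Thus all moments of $\xi^{s-1}\phi(1/\xi)\mathbf 1_{\xi>0}$ vanish. This function is integrable and decays exponentially, so its Fourier transform is analytic, and therefore zero. Hence $e^{\tau\Delta_g}z=0$ on $\Omega$ for all $\tau>0$. It follows that the projection of $z$ on each eigenspace vanishes on $\Omega$. By unique continuation for eigenfunctions, $z=0$.

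\smallskip
\noindent\textit{Second case: $s\in\mathbb N$.}
We first prove that $v$ is analytic in time. If $az=0$ on $\R\times M$, then $az_N=[a,Q_N]z$. Lemma \ref{lin}, Duhamel's formula and \eqref{com} give $N^\rho\|z_N(t)\|\lesssim N^{-1}|z|_\rho+N^{-\alpha}|Lz|_\rho$. With $\nu'=\frac12\min\{1,\alpha\}$, we obtain
\begin{equation}\label{gain}
|z|_{\rho+\nu'}\le C_\rho\big(|z|_\rho+|Lz|_\rho\big).
\end{equation}
For $\rho>d/2$, consider the formal power series
\[
\Phi_\rho(X)=1+\sum_{j\ge0}|\partial_t^jv|_\rho\frac{X^j}{j!},
\]
and write $\ll$ for coefficientwise inequality. Since $H^\rho$ is an algebra, Leibniz's rule gives $\sum_j|\partial_t^jf(v)|_\rho X^j/j!\ll C\Phi_\rho^p$.

Apply \eqref{gain} to $z=\partial_t^jv$ for $j\ge1$, and enlarge the constant to cover $j=0$. This gives $\Phi_{\rho+\nu'}\ll C\Phi_\rho^p$. After finitely many iterations, $\Phi_{\rho+\sigma}\ll C\Phi_\rho^A$ for some integer $A\ge p$. The equation then yields
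\[
\Phi_\rho'\ll\Phi_{\rho+\sigma}+C\Phi_\rho^p\ll C\Phi_\rho^A .
\]
By induction on the coefficients, $\Phi_\rho$ is majorized by the analytic solution of $\Psi'=C\Psi^A$, $\Psi(0)=\Phi_\rho(0)$. So $\Phi_\rho$ has a positive radius of convergence.

Now let $z=\partial_tv$. It solves $Lz+bz+\tilde b\bar z=0$, where $b,\tilde b$ are polynomials in $v,\bar v$. For small $\varrho>0$, the scaled Taylor coefficients $z_j=\varrho^j\partial_t^jz(t_0)/j!$ are $O(2^{-j})$ in $L^\infty$. The same holds for the corresponding coefficients $b_j,\tilde b_j$. Each $z_j$ is smooth, vanishes on $\Omega$, and satisfies
\begin{equation}\label{tay}
(-\Delta_g)^sz_j=-i\varrho^{-1}(j+1)z_{j+1}-\sum_{l\le j}\big(b_{j-l}z_l+\tilde b_{j-l}\bar z_l\big).
\end{equation}

We use the global elliptic Carleman estimate \cite{FI,LLR}: there is a real $\psi\in C^\infty(M)$ such that
\[
\tau^{3/2}\|e^{\tau\psi}y\|\le C\|e^{\tau\psi}\Delta_gy\|
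\]
for all large $\tau$ and all smooth $y$ vanishing on $\Omega$. Applying it $s$ times gives, in particular, the same inequality with $\Delta_g^s$ on the right. Put $\Sigma_n=\sum_{j\le n}\|e^{\tau\psi}z_j\|$. By \eqref{tay},
\[
\tau^{3/2}\Sigma_n\le C_*(n+1)\big(\Sigma_n+\|e^{\tau\psi}z_{n+1}\|\big),
\]
with $C_*$ independent of $n$ and $\tau$. Choose $\tau^{3/2}=2C_*(n+1)$. Then $\Sigma_n\le\|e^{\tau\psi}z_{n+1}\|$, and so $\|z_0\|\le Ce^{Cn^{2/3}}2^{-n}$. Letting $n\to\infty$ gives $\partial_tv(t_0)=0$.
\end{proof}

\section{Stabilization for the fractional Schr\"odinger equation}\label{s4}

In this section $B$ is either $B_0$ or $B_\beta$. For $n=\infty$, \eqref{gal} is the damped equation itself.

\begin{proposition}\label{half}
For every $R>0$ there are $T>0$ and $n_0$ with the following property. Let $n_0\le n\le\infty$, and let $u=\Pi_nu$ be a finite energy solution of \eqref{gal} on $[0,T]$. If $E(u(0))\le R$ and \eqref{EI} holds for $t'=0$, then
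\[
\frac2T\int_0^{T/2}E(u(t))\,dt\le\frac12E(u(0)).
\]
\end{proposition}

\begin{proof}
Suppose not. For each integer $j$ there is then a counterexample $u_j$ with $T=j$ and $n_j\ge j$. Put $e_j=E(u_j(0))^{1/2}>0$ and $v_j=u_j/e_j$. We may assume that $e_j\to e_\infty\ge0$. By \eqref{EI} and \eqref{res}, $v_j$ is bounded in $H^s$ and $\partial_tv_j$ is bounded in $H^{-s}$. Moreover,
\[
\int_0^{j/2}\|v_j\|_{H^s}^2\ge cj,\qquad\int_0^j\|a\partial_tv_j\|_{H^{-s}}^2\le\frac12 .
\]
Apply \eqref{o2} to $u_j$, with $U=0$ and $h=-\Pi_{n_j}B\partial_tu_j$. Here $Z\lesssim e_j$, so
\[
cj\le C+CjK^{-2\nu}+CK^{2s}\int_0^{j/2}\|v_j\|^2 .
\]
Fixing $K$ large, we get $\int_0^{j/2}\|v_j\|^2\gtrsim j$ for large $j$.

Since $v_j$ is bounded, there is $c_1>0$ such that the set of $t\in[\sqrt j,j/2]$ with $\|v_j(t)\|\ge c_1$ has measure at least $c_1j$. By Fubini's theorem, this set contains a time $t_j$ with
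\[
\int_{|t-t_j|\le\sqrt j}\|a\partial_tv_j\|_{H^{-s}}^2\lesssim j^{-1/2}.
\]
By Ascoli's theorem, a subsequence of $v_j(t_j+\cdot)$ converges in $C_{\rm loc}(\R;L^q)$ to some $v\in L^\infty(\R;H^s)$. The limit satisfies
\[
Lv+P'(e_\infty^2|v|^2)v=0,\qquad a\partial_tv=0,\qquad\|v(0)\|\ge c_1 .
\]
The polynomial $X\mapsto\int_0^XP'(e_\infty^2Y)\,dY$ satisfies \eqref{P} and has degree at most $m$. This contradicts Proposition \ref{ucp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Existence and uniqueness are in Proposition \ref{cauchy}. We prove \eqref{decay} for both choices of $B$. Let $R\ge1$ bound $E$ on the ball of radius $R_0$, and let $T(R)$, $n_0(R)$ be given by Proposition \ref{half}.

Let $u$ be a solution of type (a). Call $t'$ \emph{good} if \eqref{EI} holds from $t'$. Almost every time is good, so there is a good time $t_1\le T(R)$ with $E(u(t_1))\le\frac12E(u_0)$. Restarting repeatedly, we get good times $t_l$ such that $E(u(t))\le2^{-l}E(u_0)$ for $t\ge t_l$. We always have $t_{l+1}-t_l\le T(R)$. Once $2^{-l}R\le1$, we can arrange $t_{l+1}-t_l\le T(1)$. This gives \eqref{decay} with $\gamma=(\log2)/(2T(1))$.

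The same argument applies to the Galerkin solutions with $n\ge\max\{n_0(R),n_0(1)\}$, uniformly in $n$. Weak lower semicontinuity then gives \eqref{decay} for solutions of type (b).
\end{proof}

\section{Exact controllability for the fractional Schr\"odinger equation}\label{s5}

From now on $a\in C_c^\infty(\omega)$ equals $1$ on $\omega_0$. All controls below are supported in $\operatorname{supp}a$.

\subsection{Controllability for the linear equation}

\begin{proposition}\label{linobs}
For every $k\in\R$ and every bounded interval $I$ of positive length,
\[
\|v\|_{H^{-k}}^2\le C\int_I\|ae^{it\La^\sigma}v\|_{H^{-k}}^2dt,\qquad v\in H^{-k}.
\]
\end{proposition}

\begin{proof}
Summing Lemma \ref{lin} over disjoint subintervals gives $\|v_N\|^2\lesssim\int_I\|ae^{it\La^\sigma}v_N\|^2$ for large $N$. By \eqref{com}, the claim follows with the compact term $C\|v\|_{H^{-k-1/2}}^2$ added on the right. If this term could not be removed, there would be $v\ne0$ with $ae^{it\La^\sigma}v=0$ on $I$. This function of $t$ is holomorphic for $\operatorname{Im}t>0$ and continuous up to $\R$, so it vanishes identically. Every eigenspace component of $v$ then vanishes on $\{a\ne0\}$. Hence $v=0$, a contradiction.
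\end{proof}

\subsection{Controllability for the nonlinear equation}
Above the Sobolev threshold, the standard perturbation of the Hilbert uniqueness method applies, as in \cite{DGL,CP}.

\begin{proposition}\label{loc}
Let $k>d/2$ and $T>0$. Every sufficiently small $u_0\in H^k$ is steered to $0$ by a control $h\in C_c((0,T);H^k)$, along a solution $u\in C([0,T];H^k)$ of \eqref{eq}.
\end{proposition}

\begin{proof}
Let $S(t)=e^{it(\La^\sigma+P'(0))}$ and $\tilde f(u)=f(u)-P'(0)u$. Fix a nonzero $\psi\in C_c^\infty(0,T)$ with $\psi\ge0$. By Proposition \ref{linobs},
\[
\mathcal G=\int_0^T\psi(t)S(-t)a\JL^{-2k}aS(t)\,dt
\]
is an isomorphism from $H^{-k}$ onto $H^k$. For $u\in C([0,T];H^k)$, define
\begin{align*}
h_u(t)&=\psi(t)a\JL^{-2k}aS(t)\,\mathcal G^{-1}\Big(-iu_0+\int_0^TS(-\tau)\tilde f(u)\,d\tau\Big),\\
\mathcal Tu(t)&=S(t)u_0+i\int_0^tS(t-\tau)\big(\tilde f(u)-h_u\big)\,d\tau .
\end{align*}
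Then $\mathcal Tu(T)=0$. On the ball of radius $\eta\le1$ in $H^k$, the Lipschitz constant of $\tilde f$ is $O(\eta^2)$. So $\mathcal T$ is a contraction of a small ball when $u_0$ is small.
\end{proof}

We next show how to bring a small datum of $H^s$ into $H^k$. Fix $k>d/2+\sigma$.

\begin{lemma}\label{step}
There are positive constants $\eta,A,C_0,\lambda_*$ with the following property. Let $\lambda\ge\lambda_*$, $\|U_0\|_{H^k}\le\eta$ and $\lambda^2\|w_0\|_{H^s}\le\eta$. Then there are $t_*\in(0,\lambda^{-1/2}]$, a control $h$, and a finite energy solution of \eqref{eq} on $[0,t_*]$ going from $U_0+w_0$ to a state $U_1+w_1$, such that
\begin{gather*}
\|u\|_{L^\infty H^s}\le C_0,\qquad\|h\|_{L^\infty H^s}\le C_0\lambda^2\|w_0\|_{H^s},\\
\|U_1\|_{H^k}\le e^{C_0t_*}\|U_0\|_{H^k}+C_0\lambda^{Ak}\|w_0\|_{H^s},\qquad\|w_1\|_{H^s}\le C_0\lambda^{-1/4}\|w_0\|_{H^s}.
\end{gather*}
Under \eqref{U}, one can take $h\in C_c((0,t_*);H^s)$.
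\end{lemma}

\begin{proof}
For small $\eta$, the solution of $LU+f(U)=0$, $U(0)=U_0$, exists on $[0,1]$. It satisfies $\|U(t)\|_{H^k}\le e^{Ct}\|U_0\|_{H^k}$ and $\|U\|_{L^\infty}+\|\partial_tU\|_{L^\infty}\lesssim\eta$. Let $G$ be as in \eqref{weq}, and solve
\[
Lw+\Pi_n\big(G(w)+\lambda B_0\partial_tw\big)=0,\qquad w=\Pi_nw,\qquad w(0)=\Pi_nw_0 .
\]
Consider the relative energy $\mathcal E=\|\La^sw\|^2+\int_M\mathcal P(U,w)$, where
\[
\mathcal P(U,w)=P(|U+w|^2)-P(|U|^2)-2\re\big(f(U)\bar w\big).
\]
This polynomial vanishes to second order at $w=0$, so $|\nabla_U\mathcal P|\lesssim|w|^2+|w|^q$. Also $\mathcal P(0,w)=P(|w|^2)$. Hence, for small $\eta$ and as long as $\|w\|_{H^s}\le1$,
\[
\mathcal E\simeq\|w\|_{H^s}^2,\qquad\mathcal E'+2\lambda\|a\partial_tw\|_{H^{-s}}^2=\int_M\nabla_U\mathcal P\cdot\partial_tU\le C\mathcal E .
\]
Gronwall's lemma and a continuity argument give
\begin{equation}\label{rel}
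\sup_{[0,1]}\|w\|_{H^s}^2+\lambda\int_0^1\|a\partial_tw\|_{H^{-s}}^2\lesssim\|w_0\|_{H^s}^2 .
\end{equation}
By \eqref{res}, $\|\partial_tw\|_{H^{-s}}\lesssim\lambda\|w_0\|_{H^s}$.

Let $n\to\infty$ along a subsequence. The limit, still denoted by $w$, keeps these bounds. The function $u=U+w$ solves \eqref{eq} with $h=-\lambda B_0\partial_tw$, and $\|h\|_{H^s}\lesssim\lambda^2\|w_0\|_{H^s}$. In particular, $w$ solves \eqref{weq} with $Z\lesssim\lambda^2\|w_0\|_{H^s}\le\eta$.

Take $T=\lambda^{-1/2}$, $A=\max\{1/\alpha,3/\nu\}$ and a dyadic $K\in[\lambda^A,2\lambda^A)$. For large $\lambda$, \eqref{o2} and \eqref{rel} give
\[
\int_0^{T/2}\|w_{>K}\|_{H^s}^2\lesssim(\lambda^{-1}+\lambda^4K^{-2\nu})\|w_0\|_{H^s}^2\lesssim\lambda^{-1}\|w_0\|_{H^s}^2 .
\]
So there is $t_*\in(0,T/2]$ with $\|w_{>K}(t_*)\|_{H^s}\lesssim\lambda^{-1/4}\|w_0\|_{H^s}$. Set $w_1=w_{>K}(t_*)$ and $U_1=U(t_*)+w_{\le K}(t_*)$. The stated bounds follow.

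Under \eqref{U}, if $w_0\ne0$, modify $h$ by Remark \ref{moll} and add the small change of the final state to $w_1$. The new solution is bounded by the energy estimate in the proof of Proposition \ref{cauchy}. If $w_0=0$, then $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\lambda_j=2^j\lambda_0$. Choose $\lambda_0\ge\lambda_*$ so large that $C_0\lambda_0^{-1/4}\le1$ and $\sum_j\lambda_j^{-1/2}\le\min\{1,T/2\}$. Start from $U_0=0$ and $w_0=u_0$, and apply Lemma \ref{step} successively with the gains $\lambda_0,\lambda_1,\dots$ As long as the lemma applies, the resulting states $U_j+w_j$ satisfy
\[
\|w_j\|_{H^s}\le2^{-j(j-1)/8}\|u_0\|_{H^s}.
\]
This decay is faster than any power of $\lambda_j$. Therefore
\[
\lambda_j^2\|w_j\|_{H^s}\le C_T2^{-j}\|u_0\|_{H^s},\qquad\|U_j\|_{H^k}\le C_0e^{C_0}\sum_{l<j}\lambda_l^{Ak}\|w_l\|_{H^s}\le C_T\|u_0\|_{H^s}.
\]
If $C_T\|u_0\|_{H^s}\le\eta$, the construction continues for all $j$.

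Concatenation gives a solution on an interval $[0,t_\infty)$ with $t_\infty\le T/2$. Its control is bounded in $H^s$ and tends to $0$ as $t\to t_\infty$. The solution is bounded in $H^s$ and Lipschitz in $H^{-s}$, so it extends weakly continuously to $t_\infty$. Since $w_j\to0$, the state $u(t_\infty)$ is the weak limit of the $U_j$. Hence
\[
\|u(t_\infty)\|_{H^k}\le C_T\|u_0\|_{H^s}.
\]
For small $u_0$, Proposition \ref{loc} steers this state to $0$ in time $T/2$, and we then keep $u=h=0$. Under \eqref{U}, each piece of the control is continuous and vanishes at its endpoints, so the whole control is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Equation \eqref{eq} is invariant under $(u,h)\mapsto(\bar u,\bar h)(T-\cdot)$, and $0$ is an equilibrium. It is therefore enough to steer each of $u_0$ and $\bar u_1$ to $0$.

For (i), follow an admissible solution of \eqref{damp} with $B=B_0$. The control $h=-B_0\partial_tu$ is bounded in $H^s$. By Theorem \ref{T1}, after a time depending only on $R_0$ the state is small enough for Theorem \ref{T2} with $T=1$. For (ii), first modify this control by Remark \ref{moll}. Uniqueness and continuity of $u$ come from Proposition \ref{cauchy}.

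For (iii), we may assume $k\ge s$. Follow a Galerkin limit for \eqref{damp} with $B=B_\beta$. By Section \ref{s4}, it satisfies \eqref{decay}. By Proposition \ref{smooth} and the equation, $u$ and $h=-B_\beta\partial_tu$ are continuous on $\R_+$ with values in every $H^\rho$. Moreover, $\|u(t)\|_{H^{2k}}\le C(R_0,k)$ for $t\ge1$. By interpolation, there is a time $T_1=T_1(R_0,k)$ at which $\|u(T_1)\|_{H^k}$ is below half the threshold of Proposition \ref{loc} with $T=1$. Cut off $h$ in a short interval ending at $T_1$, so that $h(T_1)=0$. By local well-posedness in the algebra $H^k$, this changes $u(T_1)$ arbitrarily little. Proposition \ref{loc} completes the proof.
\end{proof}

\section{Concluding remarks and open problems}\label{s6}

When $\mu\le1$, hypothesis \eqref{H} asks for $(\mathcal A_\kappa)$ with some $\kappa<\sigma-1$. The endpoint condition $(\mathcal A_{\sigma-1})$ is already necessary for the linear problem. Indeed, suppose that $e^{it\La^\sigma}$ is observable in $L^2$ from a compact set $\omega_0\subset\omega$. By \cite{Mi},
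\[
\|v\|\lesssim\|(\La^\sigma-\lambda^\sigma)v\|+\|v\|_{L^2(\omega_0)}.
\]
Apply this to $\mathbf 1_{[\lambda/2,2\lambda]}(\La)v$, and bound the remaining part of $v$ by $C\lambda^{-2}\|(\Delta_g+\lambda^2)v\|$. The result is $(\mathcal A_{\sigma-1})$.

\smallskip
\noindent\textbf{Problem 1:} For $\mu\le1$, does Theorem \ref{T1} hold under $(\mathcal A_{\sigma-1})$?

\smallskip
Outside \eqref{U} we prove neither uniqueness of finite energy solutions nor that all of them are admissible. In that range, Theorem \ref{T3}(i) concerns one trajectory associated with the control.

\smallskip
\noindent\textbf{Problem 2:} For data in $H^s$, can the control always be chosen so that the finite energy trajectory is unique?

\smallskip
Finally, the induction in Proposition \ref{key} advances by steps of size $(\sigma-\mu)/2$, so it gives nothing at the critical exponent.

\smallskip
\noindent\textbf{Problem 3:} Does $(\mathcal A)$ imply large-data stabilization on a general compact manifold when $\mu=\sigma$?

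\end{document}
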